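# Shortened Quasi-Linear Codes and a Larger Achievable Region for the Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coding for the discrete memoryless interference channel (IC). Shirani and Pradhan used quasi-linear codes to balance alignment at one receiver against decodability at another. We show that these codes can be improved by shortening. This leads to a class of codes over finite abelian groups, and to an inner bound for any number of users with one inequality per user. The bound contains the Shirani–Pradhan region, a layered region combining Han–Kobayashi coding with coset codes, and the compute–forward region of Lim et al. It is the capacity region of the Shirani–Pradhan trade-off channel whenever the third receiver is noiseless. In the ternary case, under a nondegeneracy condition on the remaining noise, it is then strictly larger than the $d$-letter extensions of the first two regions for every $d$. The bound is also tight for all linear ICs over finite abelian groups whose outputs are erased with a common probability. Its auxiliary alphabets are finite but not bounded.

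## I. Introduction

In an interference channel, a codebook serves two purposes. It must be decodable at the intended receiver, and it should combine with the other codebooks into an interference of low rate elsewhere. These purposes can conflict. In this paper we construct codes that resolve the conflict better than earlier ones, and in some cases optimally.

The classical inner bound is that of Han and Kobayashi [2]. Padakandla, Sahebi and Pradhan [3] enlarged it for three users by letting a receiver decode the sum of two interfering codewords. Gouiaa and Padakandla [4] combine such layers with unstructured ones at all three receivers. The compute–forward theorem of Lim et al. [5] gives another inner bound, in which all users share nested linear codes.

Shirani and Pradhan [1] observed that linear codes give all nontrivial combinations of two codebooks the same rate. Their nested quasi-linear codes (NQLCs) remove this restriction by feeding nonuniform index sequences to a common generator matrix. They obtained an inner bound [1, Theorem 1] and a scheme for a particular trade-off channel [1, Appendix B]. Versions of these codes over groups appear in [6].

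We improve their theorem in three ways.

1. Theorem 1 gives a $K$-user region $\mathcal R$. It contains the regions of [1] and [5], and a layered region modelled on [2]–[4].
2. Theorem 2 shows that $\mathcal R$ is the capacity region of the trade-off channel when receiver 3 is noiseless. The same holds for linear ICs with a common erasure probability.
3. Theorem 3 concerns the ternary trade-off channel with nondegenerate noise and a noiseless or nearly noiseless receiver 3. It gives rates in $\mathcal R$ beyond the $d$-letter extension of the layered region and beyond the scheme of [1, Appendix B]. After a one-bit private link is added, the separation covers [5] as well.

Several tools come from earlier work. Treating hash values of i.i.d. sequences as common randomness follows [8], [9]. Sorting error events by rank or by subgroup follows [5], [10]. Sumset and entropy inequalities were linked to the degrees of freedom of Gaussian ICs in [11]–[13], including channels with the triangular pattern used here. Sun [14] uses related inequalities for a computation problem in which the coefficient $-1$ is also special. We make no comparison with the group-code bound of [3, Section VI] or with the bound of [15].

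Section II fixes notation and states the earlier regions. Section III bounds the trade-off from above. Section IV constructs the new codes, and Section V gives the new region. Section VI concludes.

## II. Problem Statement and Notation

All alphabets are finite and logarithms are binary. A $K$-user IC is a memoryless channel $P_{Y_1\cdots Y_K|X_1\cdots X_K}$. Encoder $k$ maps an independent uniform message $M_k$ to $X_k^n$, and decoder $k$ estimates $M_k$ from $Y_k^n$. Achievability refers to vanishing average error probability. The *$d$-letter extension* of an inner bound applies it to $d$ channel uses and divides the rates by $d$.

A *test distribution* consists of a variable $Q$, variables $U=(U_1,\dots,U_K)$ that are independent given $Q$, and inputs $X_k=x_k(U_k,Q)$.

We use the following known facts. If $U_1^n,\dots,U_K^n$ are independent given $\Omega$, and $X_k^n$ is a function of $(U_k^n,\Omega)$, then the rates
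$$R_j=\tfrac1n I(U_j^n;Y_j^n\mid\Omega) \tag{1}$$
are achievable [7]. For independent $A,B,C$ in a finite abelian group [16], [17],
$$H(A+B+C)+H(B)\le H(A+B)+H(B+C),\tag{2}$$
$$H(A-C)+H(B)\le H(A-B)+H(B-C).\tag{3}$$
Let $\kappa_q$ be the least constant such that
$$H(A+B)-m\le\kappa_q\,[H(A-B)-m],\qquad m=\tfrac12[H(A)+H(B)],\tag{4}$$
for all $d$ and all independent $A,B\in\mathbb F_q^d$. The sum–difference inequality [17] says that $\kappa_q\le3$.

**Definition 1 (layered region, $K=3$).** Take a test distribution with $U_k=(A_i)_{i\in\mathsf A_k}$, where the index sets are disjoint and nonempty. Give each $A_i$ a *redundancy* $c_i\ge0$. For $S\subseteq\mathsf A_k$ put $c(S)=\sum_{i\in S}c_i$ and $\rho(S)=H(A_S|Q)-c(S)$.

Decoder $j$ has a list. It holds all variables of user $j$, some variables of the other users, and some sums $A_i+A_{i'}$. A sum has one summand from each of the other two users, both in the same finite field, and has redundancy $\min(c_i,c_{i'})$. A summand occurs only in that sum and on its own user's list.

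The region $\mathcal R_{\rm L}$ is the closed convex hull of the rates for which:

- (i) $R_k\le\rho(\mathsf A_k)$, and $\rho(S)\ge0$ for all $S\subseteq\mathsf A_k$;
- (ii) $H(D\mid D^c,Y_j,Q)\le c(D)$ for each sublist $D$ of decoder $j$ containing a variable of user $j$. Here $D^c$ is the rest of the list and $c(D)$ is the total redundancy of $D$.

This puts the architecture of [2]–[4] into one notation. A coset code of rate $r$ over $\mathbb F$ has redundancy $\log|\mathbb F|-r$, and an i.i.d. codebook of rate $r$ for $A$ has redundancy $H(A|Q)-r$. Appendix C restates the region $\mathcal R_{\rm SP}$ of [1, Theorem 1], with misprints corrected, and that of [3, Theorem 2]. It checks that both lie in $\mathcal R_{\rm L}$. We do not repeat this bookkeeping for the longer statements in [3], [4]. Our claims concern $\mathcal R_{\rm L}$ as defined here.

**Definition 2 (compute–forward region [5, Theorem 1]).** Take a test distribution with all $U_k$ in one finite field. Decoder $j$ chooses a matrix $\mathsf B$ of full row rank whose row space contains the $j$th unit vector. For each full-rank $\mathsf C$ with fewer rows than $\mathsf B$ (possibly none), there must be a set $S$ of rows of $\mathsf B$ that completes $\mathsf{CB}$ to a basis of that row space and satisfies
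$$\sum_{k\in T}R_k<H(U_T|Q)-H(\mathsf BU\mid \mathsf{CB}U,Y_j,Q)\tag{5}$$
for every column basis $T$ of $\mathsf B_S$. The closed convex hull of these rates is $\mathcal R_{\rm CF}$.

## III. Limits of the Alignment Trade-off

### A. The example

Let $q$ be an odd prime, $\ell=\log q$, and $a\in\mathbb F_q\setminus\{0,1\}$. Let $N_1,N_2,N_3$ be independent noises on $\mathbb F_q$. The *trade-off channel* is
$$Y_1=X_1+Z_1,\qquad Y_2=X_1+X_2+Z_2,\qquad Y_3=aX_1+X_2+X_3+Z_3,$$
where $Z_3=N_3$, $Z_2=N_2+Z_3$ and $Z_1=N_1+Z_2$. Put $C_j=\ell-H(Z_j)$. Example 2 of [1] has $a=2$. In the ternary case used in [1, Appendix B], this means $a=-1$.

**Definition 3.** The *profile* of independent $V_1,V_2\in\mathbb F_q^d$ is
$$h=(h_1,h_2,h_+,h_a)=\big(H(V_1),H(V_2),H(V_1+V_2),H(aV_1+V_2)\big).$$
Let $\Gamma_d$ be the convex cone generated by these profiles, and let $\Gamma=\bigcup_d\Gamma_d$. A vector $h$ *supports* $(R_1,R_2)$ if $h_1\ge R_1$, $h_2\ge R_2$ and $h_+\ge R_1+R_2$. Put
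$$\phi_d(R_1,R_2)=\inf\{h_a: h\in\Gamma_d\text{ supports }(R_1,R_2)\},\qquad \phi=\inf_d\phi_d .$$

The cones increase with $d$ and contain $(1,0,1,1)$ and $(0,1,1,1)$. Hence $\phi_d$ and $\phi$ are convex, positively homogeneous, nondecreasing, and 1-Lipschitz in each argument. They lie between $\max(R_1,R_2)$ and $R_1+R_2$, and closing the cones does not change them.

Every $h\in\Gamma$ is the profile of a single pair conditioned on some $Q$. To see this, stack independent copies of the generating pairs, let $Q$ choose numbers of copies with the required means, and pad with zeros.

The scheme of [1, Appendix B] takes an $h\in\Gamma_1$ supporting $(R_1,R_2)$ and leaves the rate $C_3-h_a$ to user 3. With index symbols in $\mathbb F_q^d$, it therefore gives at most $C_3-\phi_d(R_1,R_2)$.

### B. Upper bounds

The first bound applies to all codes.

**Lemma 1.** Every achievable triple satisfies $R_1\le C_1$, $R_1+R_2\le C_2$ and $R_3\le\ell-\phi(R_1,R_2+H(N_3))$.

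*Proof.* The first inequality is the point-to-point converse. As in [1, Lemma 2], decoder 2 can subtract $X_2^n$, add a fresh copy of $N_1^n$, and decode $M_1$. Thus $Y_2^n$ determines both messages reliably, which gives the second inequality.

Put $V_1=X_1^n$ and $V_2=X_2^n+N_3^n$. Since $Y_2^n$ is a degraded version of $V_1+V_2$, Fano's inequality gives
$$H(V_1+V_2)=I(M_1M_2;V_1+V_2)+nH(N_3)\ge n(R_1+R_2+H(N_3))-o(n).$$
Similarly, $H(V_2)=H(V_1+V_2|M_1)\ge n(R_2+H(N_3))-o(n)$ and $H(V_1)\ge nR_1-o(n)$. Finally $nR_3\le n\ell-H(aV_1+V_2)+o(n)$. Divide by $n$ and use the continuity of $\phi$. ∎

The second bound shows that layered schemes are held to $\phi_d$.

**Lemma 2.** Suppose $N_1$ has full support and $C_2>0$. Every triple in the $d$-letter extension of $\mathcal R_{\rm L}$ with $R_1+R_2=C_2$ satisfies $R_3\le\ell-\phi_d(R_1,R_2)$. If also $d=1$ and $\min_zP(Z_2=z)\ge1/(2q)$, then $R_3\le\ell-C_2$.

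*Proof.* See Appendix A. ∎

The next section closes the gap between $\phi_d$ and $\phi$.

## IV. Codes Defined by Random Checks

**Definition 4.** Fix a test distribution. A *check family* consists of a finite abelian group $\mathsf T=\mathsf T_1\times\dots\times\mathsf T_K$, a density $\mu\ge0$, and a group $\mathsf F$, under pointwise addition, of maps of the form
$$f(u)=(f_1(u_1),\dots,f_K(u_K))\in\mathsf T .$$
A *random check* sends a sequence $u(1),\dots,u(n)$ to $\sum_if^{(i)}(u(i))$, where the $f^{(i)}$ are independent and uniform on $\mathsf F$.

Given finitely many families $(\mathsf T^\nu,\mu_\nu,\mathsf F_\nu)$, draw $\lceil n\mu_\nu\rceil$ independent checks from family $\nu$. Independently draw $(Q^n,U^n)$ i.i.d. Let $\Omega_n$ consist of $Q^n$, the checks, and their values at $U^n$. User $k$ draws its codewords from the law of $U_k^n$ given $\Omega_n$.

The $k$th component of a check involves only $U_k^n$. So the users remain independent given $\Omega_n$. If the components belonging to user $k$ take $nc+O(1)$ bits in total, then
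$$H(U_k^n|\Omega_n)\ge n\,(H(U_k|Q)-c)-O(1).\tag{6}$$

Two kinds of families recur.

- *Private checks* of $c$ bits on a function $A$ of $U_k$ use all maps from the alphabet of $A$ to $\mathbb F_2$, with density $c$.
- *Common checks* of $c$ bits on vectors $A_k\in\mathbb F^d$ of several users use $f_k=\gamma\cdot A_k$, with one $\gamma\in\mathbb F^d$ for all these users and density $c/\log|\mathbb F|$.

For subgroups $B_\nu\le\mathsf T^\nu$, write $\mathbf B=(B_\nu)$ and let $[U]_{\mathbf B}$ be the collection of all cosets $f(U)+B_\nu$ with $f\in\mathsf F_\nu$. For $Z$ jointly distributed with $(Q,U)$, define
$$\Lambda(Z)=\max_{\mathbf B}\Big\{H(U\mid [U]_{\mathbf B},Z,Q)-\sum_\nu\mu_\nu\log|B_\nu|\Big\}.\tag{7}$$
Trivial subgroups show that $\Lambda(Z)\ge0$.

**Lemma 3.** If $(Q^n,U^n,Z^n)$ is i.i.d. and independent of the checks, then $\frac1nH(U^n\mid Z^n,\Omega_n)\to\Lambda(Z)$.

*Proof.* Write $H_{\mathbf B}=H(U|[U]_{\mathbf B},Z,Q)$. Given the checks and $[U]_{\mathbf B}^n$, each check value from family $\nu$ is known modulo $B_\nu$. Conditioning on $[U]^n_{\mathbf B}$ therefore gives
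$$H(U^n|Z^n,\Omega_n)\ge nH_{\mathbf B}-\sum_\nu\lceil n\mu_\nu\rceil\log|B_\nu| .$$

For the other direction fix $\delta>0$. Call $\hat u^n$ *likely* if $P(\hat u^n\mid[\hat u]^n_{\mathbf B},Z^n,Q^n)\ge2^{-n(H_{\mathbf B}+\delta)}$ for every $\mathbf B$. Let $\mathcal L$ be the set of likely sequences with the observed check values. By the law of large numbers, $P(U^n\in\mathcal L)\to1$.

Fix $Q^n$, $Z^n$, the true sequence $u^n$ and a candidate $\hat u^n$. Let $B_\nu$ be the image of the homomorphism
$$\mathsf F_\nu^n\to\mathsf T^\nu,\qquad (f^{(i)})\mapsto\sum_i\big[f^{(i)}(\hat u(i))-f^{(i)}(u(i))\big].$$
The candidate passes a check from family $\nu$ with probability exactly $1/|B_\nu|$. Also $B_\nu$ contains every $f(\hat u(i))-f(u(i))$, so $[\hat u]^n_{\mathbf B}=[u]^n_{\mathbf B}$. Hence at most $2^{n(H_{\mathbf B}+\delta)}$ likely candidates give rise to a given $\mathbf B$.

Summing over the finitely many $\mathbf B$ yields $\mathbb E|\mathcal L|=O(2^{n(\Lambda(Z)+\delta)})$. Fano's inequality for lists and Jensen's inequality give $H(U^n|Z^n,\Omega_n)\le\log(1+\mathbb E|\mathcal L|)+o(n)$. Let $\delta\to0$. ∎

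By the chain rule, Lemma 3 gives
$$\tfrac1nI(U_j^n;Y_j^n|\Omega_n)\to I_j:=\Lambda(\emptyset)-\Lambda(U_j)-\Lambda(Y_j)+\Lambda(U_j,Y_j).\tag{8}$$

NQLCs arise as follows. Let $U_k=(X_k,V_k)$ with $X_k$ uniform, and impose $\ell$ bits of common checks. They read $X_k^nG_0+V_k^nG_1=b_k$ with $G_0$ square. When $G_0$ is invertible, $X_k^n$ is an affine image of the index sequence $V_k^n$ under a matrix shared by the users. We can also put common checks on the index sequences themselves. We call this *shortening*.

**Lemma 4.** Let $h$ lie in the closure of $\Gamma$, and let $0\le c\le h_1+h_2-h_+$. If $h-(c,c,c,c)$ supports $(R_1,R_2)$, then $\phi(R_1,R_2)\le h_a-c$.

*Proof.* By continuity we may take $h\in\Gamma$, realized by $(V_1,V_2)$ given $Q$. Impose $c$ bits of common checks on $U=(V_1,V_2)$. The subgroups in (7) are $0$, the lines, and $\mathbb F_q^2$. Every nonzero form $W=\alpha V_1+\beta V_2$ has $H(W|Q)\ge\min(h_1,h_2)\ge c$. Therefore
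$$\Lambda(\emptyset)=h_1+h_2-2c,\qquad \Lambda(W)=\max\{0,\;h_1+h_2-H(W|Q)-c\}.$$
By Lemma 3,
$$\tfrac1nH(W^n|\Omega_n)\to\min\{H(W|Q)-c,\;h_1+h_2-2c\}.$$
The normalized profile of $(V_1^n,V_2^n)$ given $\Omega_n$ lies in $\Gamma$. Its first three entries tend to $h_1-c$, $h_2-c$ and $h_+-c$. Its last entry has a limit of at most $h_a-c$. ∎

For instance, let $a=-1$, and let $-V_1$ and $V_2$ be Bernoulli$(1/20)$. The profile is approximately $(0.2864,0.2864,0.5479,0.4778)$. Used directly it gives $\phi(1,1)\le1.744$, and after shortening it gives $\phi(1,1)\le1.732$. An improvement is available even over the best choice in any fixed dimension.

**Lemma 5.** If $a=-1$, then $\phi(R_1,R_2)<\phi_d(R_1,R_2)$ for all $d$ and all $R_1,R_2>0$.

*Proof.* See Appendix B. ∎

We now return to the noisy channel.

**Lemma 6.** Let $R_1\le C_1$ and $R_1+R_2\le C_2$, and let $h\in\Gamma$ support $(R_1,R_2)$. There are a test distribution and check families for the trade-off channel with $I_1\ge R_1$, $I_2\ge R_2$ and $I_3\ge C_3-h_a$.

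*Proof.* Realize $h$ by $(V_1,V_2)$ given $Q$. Take $X_1,X_2,X_3$ uniform and independent of each other and of these variables. Put $U_3=X_3$ and $U_k=(X_k,V_k)$ for $k=1,2$. Impose $\ell$ bits of common checks on $U_1,U_2$, and $h_k-R_k$ bits of private checks on $V_k$. By (6), $H(U_k^n|\Omega_n)\ge nR_k-O(1)$ for $k=1,2$. It remains to examine the decoders.

*Decoder 1.* Apply Lemma 3 to user 1 alone. If the subgroup of the common family is trivial, then $U_1$ is revealed. Otherwise the expression in (7) is at most $H(Z_1)-\ell+R_1\le0$. Hence $H(U_1^n|Y_1^n,\Omega_n)=o(n)$.

*Decoder 2.* Apply Lemma 3 to $(U_1,U_2)$, with subgroups $B_0\le\mathbb F_q^2$ and $B_1,B_2\le\mathbb F_2$. The expression in (7) equals $x+v$, where
$$x=H(X_1X_2\mid (X_1,X_2)+B_0,\,Y_2)-\log|B_0|,$$
$$v=H(V_1V_2\mid[U]_{\mathbf B},Q)-\sum_{k\in\{1,2\}:\,B_k\ne0}(h_k-R_k).$$
Since $B_k=0$ reveals $V_k$, we always have $v\le R_1+R_2$. If $B_0$ is not contained in $\{(t,-t)\}$, then $x=-C_2$, so $x+v\le0$.

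Otherwise $x=0$ and $V_1+V_2$ is revealed. If $B_1$ or $B_2$ is trivial, both indices are then revealed and $v\le0$. If neither is trivial, $v\le R_1+R_2-h_+\le0$. Hence $H(U_2^n|Y_2^n,\Omega_n)=o(n)$.

*Decoder 3.* The variable $W=aU_1+U_2$ has $H(W|Q)=\ell+h_a$, and $\Omega_n$ determines $\ell$ bits per symbol of linear checks on it. Lemma 3, applied to $W$ alone, gives $H(W^n|\Omega_n)\le nh_a+o(n)$. Thus
$$I(X_3^n;Y_3^n|\Omega_n)=n\ell-H(aX_1^n+X_2^n+N_3^n|\Omega_n)\ge n(C_3-h_a)-o(n).\qquad∎$$

## V. The New Achievable Region

**Definition 5.** The region $\mathcal R$ is the closed convex hull, over all test distributions and finite collections of check families, of the rates satisfying
$$0\le R_j\le\Lambda(\emptyset)-\Lambda(U_j)-\Lambda(Y_j)+\Lambda(U_j,Y_j),\qquad j=1,\dots,K.$$

**Theorem 1.** For every discrete memoryless $K$-user IC, $\mathcal R$ is achievable and contains $\mathcal R_{\rm CF}$. For $K=3$, $\mathcal R_{\rm SP}\subseteq\mathcal R_{\rm L}\subseteq\mathcal R$.

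*Proof.* The users are independent given $\Omega_n$, so (1) and (8) prove achievability. The inclusions are proved in Appendix C. ∎

**Theorem 2.** The region $\mathcal R$ is the capacity region in the following two cases.

(a) The trade-off channel with $N_3=0$ and arbitrary $N_1,N_2$. The region is
$$R_1\le C_1,\qquad R_1+R_2\le C_2,\qquad R_3\le\ell-\phi(R_1,R_2).$$
If also $a=-1$ and $C_1\ge C_2/2$, the sum capacity is $\ell+\frac12(1-1/\kappa_q)\,C_2$.

(b) Any $K$-user IC whose inputs lie in finite abelian groups $G_k$ and whose output $Y_j$ is $\sigma_j(X_1,\dots,X_K)$ seen through an erasure channel. Here each $\sigma_j$ is a homomorphism, and the erasure probability $e\in[0,1]$ is the same for all $j$.

*Proof of (a).* Lemmas 1 and 6 give the region. Now let $a=-1$. If $h$ supports $(1,1)$ and $m=(h_1+h_2)/2$, then (4) gives
$$h_a\ge(1-1/\kappa_q)\,m+h_+/\kappa_q\ge1+1/\kappa_q .$$
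Conversely, average any profile with that of the swapped pair to obtain $(m,m,h_+,h_a)$. Lemma 4 with $c=2m-h_+$ gives
$$(h_+-m)\,\phi(1,1)\le(h_+-m)+(h_a-m).$$
Hence $\phi(1,1)=1+1/\kappa_q$. The function $R_1+R_2-\phi$ is nonnegative, concave, symmetric and homogeneous. So the sum rate is largest at $R_1=R_2=C_2/2$.

*Proof of (b).* Let $G=\prod_kG_k$, and take a code of length $n$ with input sequence $\bar X^n\in G^n$. With probability $1/n$, let $Q$ be a random set that contains each position independently with probability $1-e$. Otherwise let $Q$ be empty. Let $V=(V_1,\dots,V_K)$ be $\bar X^n$ with the positions outside $Q$ set to zero. Then
$$\mathbb E|Q|=1-e,\qquad I(V_j;\sigma_jV|Q)=\tfrac1nI(\bar X_j^n;\bar Y_j^n),$$
where $\bar Y_j^n$ is the output under the code. By Fano's inequality it suffices to show that these rates lie in $\mathcal R$.

Put $U_k=(X_k,V_k)$, with $X$ uniform on $G$ and independent of $(V,Q)$. Use one family with $\mathsf T=G$ and $\mu=1$, consisting of all integer combinations of the $n+1$ entries of $U\in G^{n+1}$. Then $[U]_B$ is $U$ reduced entrywise modulo $B$.

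Let $Z$ be one of the four arguments in (8). Put $\mathsf H=\{x:x_j=0\}$ if $Z$ includes $U_j$, and $\mathsf H=G$ otherwise. Put $\mathsf N=\ker\sigma_j$ if $Z$ includes $Y_j$, and $\mathsf N=G$ otherwise. With $B'=B\cap\mathsf H$, the expression in (7) is
$$\begin{aligned}
&H(V|V\bmod B',Q)+e\log|B'|+(1-e)\log|B'\cap\mathsf N|-\log|B|\\
&\quad\le H(V|V\bmod B',Q)-\mathbb E|Q|\,\log|B'/(B'\cap\mathsf N)|\\
&\quad\le H(V|V\bmod B'\cap\mathsf N,Q)\le H(V|V\bmod\mathsf H\cap\mathsf N,Q).
\end{aligned}$$
Equality holds throughout at $B=\mathsf H\cap\mathsf N$. Substituting in (8) gives $I_j=I(V_j;\sigma_jV|Q)$. ∎

**Theorem 3.** Consider the trade-off channel with $a=-1$ and $N_1$ of full support. Fix $d\ge1$ and $R_1,R_2>0$ with $R_1\le C_1$ and $R_1+R_2=C_2$. Put $R_3=C_3-\phi(R_1,R_2)$. Assume
$$H(N_3)<\phi_d(R_1,R_2)-\phi(R_1,R_2),$$
which holds for every $d$ when $N_3=0$.

(a) The triple $(R_1,R_2,R_3)$ lies in $\mathcal R$ but not in the $d$-letter extension of $\mathcal R_{\rm L}$ or of $\mathcal R_{\rm SP}$. The scheme of [1, Appendix B] with index symbols in $\mathbb F_q^d$ does not reach it either.

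(b) Add a noiseless one-bit link from encoder 1 to decoder 1. Then $(R_1+1,R_2,R_3)$ lies in $\mathcal R$ but not in the convex hull of the $d$-letter extensions of $\mathcal R_{\rm L}$ and $\mathcal R_{\rm CF}$.

*Proof.* Lemma 5 verifies the assumption when $N_3=0$. The assumption says that $R_3>\ell-\phi_d(R_1,R_2)$, so (a) follows from Lemmas 2 and 6. Part (b) is proved in Appendix D. ∎

*Remark 1.* The gain over $\mathcal R_{\rm SP}$ can be arbitrarily large. Take $a=2$, $q\ge5$ and $N_3=0$. Let $N_2$ be zero or uniform with equal probability, and let $N_1$ have full support with $C_1\ge C_2/2$. Uniform variables on $\{0,1\}$ and $\{0,2\}$ have profile $(1,1,2,3/2)$. At $R_1=R_2=C_2/2$, Lemmas 2 and 6 show that user 3 gains at least $C_2/4\ge(\log q-2)/8$ bits over $\mathcal R_{\rm L}$. The scheme of [1, Appendix B] also reaches this point, so it is not covered by [1, Theorem 1]. This is why Theorem 3 treats the two separately.

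*Remark 2.* Without the extra link we claim no separation from $\mathcal R_{\rm CF}$. The codes of Lemma 6 are close to the nested linear codes of [5] over an extension field. Part (b) uses the fact that Definition 2 has one codeword per user.

*Remark 3.* The region $\mathcal R$ involves one channel use, but we have no cardinality bounds for it. Theorem 2 is therefore not an algorithm for computing capacity. The example after Lemma 4 gives $1.36<\kappa_q\le3$.

## VI. Conclusion

Random checks over abelian groups give codes whose equivocation can be computed exactly. The resulting inner bound contains that of [1], and on the ternary example of [1] it can exceed every finite-letter extension of the layered region. When the third receiver is noiseless, it attains the optimal trade-off between communication and cooperation. The value of $\kappa_q$ and the capacity region for $H(N_3)>0$ are not determined here.

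## Appendix A: Proof of Lemma 2

We treat $d$ channel uses as one use over $\mathbb F_q^d$. In this appendix $\ell$, $C_2$ and the rates are multiplied by $d$, which is harmless because $\phi_d$ is homogeneous. All information quantities are conditioned on $Q$.

Fix a configuration as in Definition 1 and put $\epsilon=C_2-R_1-R_2$. Let $T\subseteq\mathsf A_1$ index the variables of user 1 that occur on the list of decoder 2, alone or in a sum.

*Step 1: decoders 1 and 2.* For $S\subseteq\mathsf A_1$, apply (ii) at decoder 1 to the variables in $\mathsf A_1\setminus S$. The entries from other users are independent of $(U_1,Y_1)$, so $H(U_1|A_S,Y_1)\le c(\mathsf A_1\setminus S)$. For $S'\subseteq\mathsf A_2$, further conditioning on $X_2$ at decoder 2 similarly gives $H(U_2|A_{S'},X_2)\le c(\mathsf A_2\setminus S')$. Thus
$$R_1\le\rho(S)+I(X_1;Y_1|A_S),\qquad R_2\le\rho(S')+H(X_2|A_{S'}).\tag{9}$$

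Now let $S\subseteq T$ consist of variables listed alone at decoder 2, and let $S'\ne\mathsf A_2$. Let $D$ be the list of decoder 2 without $A_S$ and $A_{S'}$. Let $T_3$ index the variables of user 3 listed alone there. Since $U_3$ is independent of $(U_1,U_2,Y_2)$, extracting $A_{T_3}$ and then conditioning on $U_3$ gives
$$H(D|A_S,A_{S'},Y_2)\ge H(A_{T_3})+H(A_T,U_2|A_S,A_{S'},Y_2).$$
Also $c(D)\le c(T_3)+c(T\setminus S)+c(\mathsf A_2\setminus S')$. Using (ii) and $\rho(T_3)\ge0$, we obtain
$$\rho(T)+R_2\le\rho(S)+\rho(S')+I(A_T,U_2;Y_2|A_S,A_{S'}).\tag{10}$$

*Step 2: $A_T$ nearly determines $X_1$.* Put $J=I(X_1;X_1+Z_2|A_T)$. With $S=S'=\emptyset$, (10) gives $\rho(T)+R_2\le C_2-J$. The law of $N_1$ is a mixture with a uniform component of some weight $\lambda>0$. So (9) gives $R_1\le\rho(T)+(1-\lambda)J$. Therefore
$$\lambda J\le\epsilon,\qquad R_1-\eta\le\rho(T)\le R_1+\epsilon,\qquad\text{where }\eta=H(X_1|A_T).\tag{11}$$

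Since $q$ is prime and $C_2>0$, no nonzero shift preserves the law of $Z_2$. Thus $I(X;X+Z_2)$ vanishes only for constant $X$. By compactness, for each $\tau>0$ there is a constant $b$ with $H(X)\le\tau+b\,I(X;X+Z_2)$ for all $X$. Hence $\eta\to0$ as $\epsilon\to0$, uniformly over configurations.

*Step 3: decoder 3.* Split the variables of user 1 occurring on its list into $S\subseteq T$ and $M$ disjoint from $T$. Those in $S$ occur at two unintended decoders, so they are not summands. Let $S'$ index the variables of user 2 listed alone, and let $W$ collect the entries involving $M$. Apply (9) to $T\cup M$ and use (11):
$$c(M)\le H(A_M|A_T)+\epsilon+\eta\le H(A_M|A_S,X_1)+\epsilon+2\eta.$$

Put $\Sigma=aX_1+X_2$. The whole list $D=(U_3,A_S,A_{S'},W)$ satisfies
$$\begin{aligned}H(D|Y_3)&\ge H(D|\Sigma+X_3)\ge H(D,\Sigma)-\ell\\&\ge H(U_3)+H(A_S)+H(A_{S'})+H(\Sigma|A_S,A_{S'})+H(A_M|A_S,X_1)-\ell.\end{aligned}$$
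The last step conditions $W$ on $(X_1,U_2)$. Since $c(W)\le c(M)$, condition (ii) gives
$$R_3\le\ell-\rho(S)-\rho(S')-H(\Sigma|A_S,A_{S'})+\epsilon+2\eta.\tag{12}$$

*Step 4: a supporting profile.* Let $h\in\Gamma_d$ be the profile of $(X_1,X_2)$ given $(A_S,A_{S'},Q)$, plus $\rho(S)(1,0,1,1)+\rho(S')(0,1,1,1)$. By (9), $h_1\ge R_1$ and $h_2\ge R_2$. If $S'=\mathsf A_2$, then $h_+=h_a=h_1+h_2$. Otherwise (10) and (11) give $h_+\ge R_1+R_2-\eta$. In both cases (12) yields
$$R_3\le\ell-h_a+\epsilon+2\eta\le\ell-\phi_d(R_1,R_2)+\epsilon+3\eta .$$

Letting $\epsilon\to0$ proves the claim for limits of configurations. By (11), all configurations have $R_1+R_2\le C_2$. A point of the closed convex hull with $R_1+R_2=C_2$ is therefore a convex combination of such limits. The claim follows because $\phi_d$ is convex.

For the last assertion, $Z_2$ has a uniform component of weight $1/2$. The mutual information in (10) is then at most $\frac12H(X_1+X_2|A_S,A_{S'})\le H(\Sigma|A_S,A_{S'})$. So $h_a\ge R_1+R_2-\eta$, and the same limiting argument applies. ∎

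## Appendix B: Proof of Lemma 5

Put $g=R_1+R_2-\phi$ and $g_d=R_1+R_2-\phi_d$. Both are nonnegative and concave, and both are symmetric because $a=-1$.

*Step 1: $g(R_1,R_2)<R_2$ when $R_2>0$.* We use iterated sums, as in the asymmetric Balog–Szemerédi–Gowers theorem [18]. Let $S_k$ be a sum of $k$ fresh copies of $V_2$. By (2), $H(V_1-S_k)\le h_1+k(h_a-h_1)$, and $H(S_k)$ is concave in $k$. Hence
$$H(S_{k+1})-H(S_k)\le H(S_k)/k\le H(V_1-S_k)/k .$$
By (3),
$$h_+\le H(V_1-S_k)+H(S_{k+1})-H(S_k)\le(1+1/k)\,h_1+(k+1)(h_a-h_1).$$
This is linear in $h$, so it holds on $\Gamma$. A supporting vector has $R_1\le h_1\le h_a$. Thus $\phi(R_1,R_2)=R_1$ would force $R_2\le R_1/k$ for every $k$, which is impossible.

*Step 2: $\sup_{R_1}g(R_1,R_2)=R_2$.* Let $-V_1$ be Bernoulli$(p)$ and $V_2$ be Bernoulli$(\tau)$. For fixed $p\in(0,1)$ and $\tau\to0$,
$$h_+-h_1=(1-p)\,\tau\log(1/\tau)+O(\tau),\qquad h_a-h_1=p\,\tau\log(1/\tau)+O(\tau).$$
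Scale $h$ so that $h_+-h_1=R_2$. It then supports $(h_1,R_2)$, and
$$g(h_1,R_2)\ge h_+-h_a\to R_2\Big(1-\frac p{1-p}\Big).$$
Now let $p\to0$.

A nonnegative concave function on $[0,\infty)$ that does not attain its supremum is strictly increasing. So $g$ is strictly increasing in each argument when the other is positive. In particular $g(R_1,R_2)>0$, and we may assume $g_d(R_1,R_2)>0$.

*Step 3: a gain leaves room for shortening.* Put $s=h_1+h_2-h_+$ and $t=h_1+h_2-h_a$. We claim that for each $\eta>0$ there is a constant $b$ such that every pair in $\mathbb F_q^d$ satisfies
$$t\le\eta\,(h_1+h_2)+b\,s.\tag{13}$$
Shift each $V_k$ so that $0$ is a most likely value, and let $p=\max_kP(V_k\ne0)$. We have $P(V_1\ne V_2)\le2p$ and $P(V_1=V_2\ne0)\le p^2$. Hence
$$t=H(V_1|V_2-V_1)\le2p\,d\ell+H\big(V_1\mathbb 1\{V_1=V_2\}\big)=O(p).$$
On the other hand $h_1+h_2\ge p\log(1/p)$. So (13) holds for all $p$ below some $p_0>0$.

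The pairs with $p\ge p_0$ and $t\ge\eta(h_1+h_2)$ form a compact set on which $t>0$. If $t>0$, two distinct pairs of support points satisfy $v_2-v_1=v_2'-v_1'$. Then $v_1'+v_2=v_1+v_2'$, so $s>0$. Thus $s$ is bounded away from zero on this set, which proves (13). By linearity, (13) extends to the closure of $\Gamma_d$.

*Step 4: shortening an optimal profile.* All entries of a vector in $\Gamma_d$ are at most $2h_a$. So some $h$ in the closure of $\Gamma_d$ supports $(R_1,R_2)$ and has $h_a=\phi_d(R_1,R_2)$. It satisfies $t\ge g_d(R_1,R_2)>0$, and (13) with small $\eta$ gives $s>0$.

Since $h_1+h_2\ge R_1+R_2+s$, we may assume by symmetry that $h_2\ge R_2+s/2$. Put $c=\min(s/2,R_1)$. Then $h-(c,c,c,c)$ supports $(R_1-c,R_2)$. Strict monotonicity and Lemma 4 give
$$g(R_1,R_2)>g(R_1-c,R_2)\ge g_d(R_1,R_2).\qquad∎$$

## Appendix C: Proof of the Inclusions in Theorem 1

**$\mathcal R_{\rm L}\subseteq\mathcal R$.** Increase every redundancy by $\delta>0$. For each listed sum, put $\min(c_i,c_{i'})$ bits of common checks on its two summands. Supply the remaining redundancy of every variable by private checks.

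Distinct entries of a list are tested by independent checks, whose values $\Omega_n$ determines. A candidate for the list that is wrong exactly in the sublist $D$ therefore passes with probability at most $2^{-nc(D)}$. For a small enough typicality parameter, at most $2^{n(H(D|D^c,Y_j,Q)+\delta/2)}$ such candidates are jointly typical with $(Y_j^n,Q^n)$. By (ii) and the added slack, decoder $j$ recovers $U_j^n$ with vanishing error. Now (6) and (8) give $I_j\ge R_j-|\mathsf A_j|\delta$.

**$\mathcal R_{\rm CF}\subseteq\mathcal R$.** Put $c_k=H(U_k|Q)-R_k$. This is positive: apply (5) at decoder $k$ with $T=\{k\}$, letting $\mathsf{CB}$ span the vectors of the row space that vanish at $k$. Draw one sequence of linear checks over the field $\mathbb F$, and impose the first $nc_k/\log|\mathbb F|+O(1)$ of them on user $k$. This amounts to at most $K$ common families.

A wrong candidate for $(\mathsf BU)^n$ differs from the truth by a nonzero matrix $\Delta$. Let $\mathsf C$ span the left kernel of $\Delta$, and take $S$ from Definition 2. The rows of $\Delta_S$ are independent, so each check maps them to a uniform vector of $\mathbb F^{|S|}$.

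Consider a check that omits exactly the users with $c_k\le t$. The decoder can test whether this vector lies in the span of their columns of $\mathsf B_S$. Let $r(t)$ be the dimension of that span. The candidate survives all tests with probability $2^{-nw+O(1)}$, where
$$w=\int_0^\infty(|S|-r(t))\,dt=\sum_{k\in T}c_k$$
and $T$ is the column basis chosen greedily in increasing order of $c_k$. By (5), $w$ exceeds $H(\mathsf BU|\mathsf{CB}U,Y_j,Q)$, the exponent of the number of typical candidates with this kernel. Thus $U_j^n$ is recovered, and (6) gives $I_j\ge R_j$.

**$\mathcal R_{\rm SP}\subseteq\mathcal R_{\rm L}$.** We first restate [1, Definition 7]. Take a law $P_{U_1X_1}P_{U_2X_2}P_{X_3}$ with $U_k\in\mathbb F_q$, and nonnegative numbers $K_k,L_k,T_k$. Let $r_{\alpha,\beta}$ be a fixed nonnegative combination of the entropies $H(\alpha V_{1i}+\beta V_{2i})$ of independent index variables. Take coefficients $(\alpha_j,\beta_j)$ with $(\alpha_1,\beta_1)=(1,0)$. Put $W_j=\alpha_jU_1+\beta_jU_2$, $s_j=r_{\alpha_j,\beta_j}$, $r_1=r_{1,0}$ and $r_2=r_{0,1}$. The rates are
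$$R_1=L_1+T_1,\qquad R_2=L_2+\frac{I(U_2;W_2)}{H(U_2)}\,T_2,$$
subject to the following conditions for $k=1,2$:
$$r_k-T_k\ge\ell-H(U_k),\qquad K_k+r_k-T_k\ge\ell-H(U_k|X_k),\tag{14}$$
$$s_k\le\ell-H(W_k|X_kY_k),\qquad s_k+L_k+K_k\le\ell+H(X_k)-H(W_kX_k|Y_k),\tag{15}$$
$$L_k+K_k\le I(X_k;U_kY_k),\tag{16}$$
$$s_3+R_3\le\ell+H(X_3)-H(W_3X_3|Y_3),\qquad R_3\le I(X_3;W_3Y_3).\tag{17}$$
We have corrected evident misprints. In particular, the bounds at decoder 1 use $r_{1,0}$, and the undefined $L_3+K_3$ is read as $R_3$. We take $\beta_2\ne0$, since decoder 2 in [1] recovers $U_2$ from $W_2$.

Realize $r_{\alpha,\beta}$ as $H(\alpha V_1+\beta V_2|Q)$, as in Section III, independently of the other variables. Regard $\tilde U_k=(U_k,V_k)$ as an element of an extension field. Give $\tilde U_k$ redundancy $\ell$, give $X_k$ redundancy $H(X_k)-L_k-K_k$, and give $X_3$ redundancy $H(X_3)-R_3$. These are nonnegative by (16) and (17). Condition (14) gives (i), with $\rho(\mathsf A_k)\ge L_k+T_k\ge R_k$.

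Decoders 1 and 2 list only their own variables. We have $s_2\ge r_2$ and
$$H(W_2|X_2Y_2)\ge H(W_2|X_2Y_2U_1)=H(U_2|X_2Y_2).$$
So (15) still holds with $(r_k,U_k)$ in place of $(s_k,W_k)$. Together with (16), this is (ii).

Decoder 3 lists $X_3$ and $\alpha_3\tilde U_1+\beta_3\tilde U_2$. Nonzero coefficients are absorbed into the variables, and the entry is omitted if both vanish. Then (17) gives (ii).

**The region of [3, Theorem 2].** Condition everything on $Q$, and put $W=U_2+U_3$ and $F=I(X_1;WY_1)$. That region requires, for $j=2,3$,
$$R_1<F+\min\{0,H(U_j)-H(W|Y_1)\},\qquad R_j<I(U_jX_j;Y_j),$$
$$R_1+R_j<F+I(X_j;Y_j|U_j)+H(U_j)-H(W|Y_1).$$
Give $X_1$ redundancy $H(X_1)-R_1$. Give each $U_j$ redundancy $c=\max\{0,H(W|Y_1)+R_1-F\}$, and give the pair $(U_j,X_j)$ redundancy $H(U_jX_j)-R_j-c$. Let decoder 1 list $W$.

The first inequality gives $c\le H(U_j)$ and (ii) at decoder 1. The other two give (ii) at decoder $j$, including nonnegativity of the last redundancy. Condition (i) follows. ∎

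## Appendix D: Proof of Theorem 3(b)

Append to $U_1$ a uniform bit that no check involves, and send it over the link. Lemma 6 then places the triple in $\mathcal R$.

We show that both extensions lie in the half-space $R_1+R_2\le C_2+1$, and that on its boundary they satisfy
$$R_3\le\ell-\phi_d(R_1-1,R_2).\tag{18}$$
Since $\phi_d$ is convex, their convex hull then satisfies (18) on that boundary too, and this excludes the triple.

For $\mathcal R_{\rm L}$, Appendix A uses decoder 1 only through the first inequality in (9). With the link, that inequality holds for $R_1-1$ in place of $R_1$. The argument therefore carries over, with $\phi_d$ evaluated at the positive part of $R_1-1$.

For $\mathcal R_{\rm CF}$, condition on $Q$ and normalize information quantities per channel use. Take $\mathsf C$ empty. Every column basis $T$ of $\mathsf B$ contains $j$, and
$$\sum_{k\in T}R_k\le H(U_T)-H(\mathsf BU|Y_j)\le I(U_T;Y_j|U_{T^c}).$$
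At decoder 1 this gives $R_1\le1+(1-\lambda)J_0$, where $J_0=I(X_1;X_1+Z_2)$ and $\lambda$ is as in Appendix A.

If the first column of $\mathsf B$ at decoder 2 is nonzero, choose $T\supseteq\{1,2\}$ to get $R_1+R_2\le C_2$. Otherwise $\mathsf BU$ is equivalent to $U_2$ or to $(U_2,U_3)$, and $R_2\le I(U_2;Y_2)\le C_2-J_0$. In both cases $R_2\le C_2$ and
$$R_1+R_2\le C_2+1-\min\{1,\lambda(C_2-R_2)\}.$$
So the closed convex hull meets the boundary only where $(R_1,R_2)=(1,C_2)$. There (18) reads $R_2+R_3\le\ell$. Every achievable triple satisfies this, because $H(aX_1^n+X_2^n+N_3^n)\ge H(X_2^n)$. ∎
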